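\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\de}{\delta}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
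\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title[Convergence Rates for Heavy Tails]{The Dvoretzky--Kiefer--Wolfowitz Inequality for Heavy-Tailed Wigner Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider real symmetric matrices with independent, symmetrically distributed entries whose tails are comparable to a common function, which decays between two power laws with exponents in $(0,2)$. The entries need not be identically distributed, continuous, or in a domain of attraction. We prove that the Kolmogorov distance between the empirical spectral distribution and its expectation has the exact order $n^{-1/2}$ and a sub-Gaussian tail. For i.i.d.\ symmetric entries in the domain of attraction of an $\alpha$-stable law, $0<\alpha<2$, we also obtain Donsker's theorem on the whole real line.
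\end{abstract}

\subjclass{Primary 60B20; Secondary 60F17, 60E15}
\keywords{convergence rate, Wigner matrix, heavy tails, spectral distribution, Kolmogorov distance}
\maketitle

\section{Introduction and the results.}
By a Wigner matrix we mean a real symmetric matrix $\bW_n=(w_{ij})=a_n^{-1}(x_{ij})_{i,j=1}^n$ in which the $x_{ij}$, $i\le j$, are independent and $a_n$ is a normalizing constant. If $\la_1,\dots,\la_n$ are its eigenvalues, its empirical spectral distribution (ESD) is
\[
F_n(x)=\frac1n\sum_{k=1}^nI(\la_k\le x).
\]
For i.i.d.\ standardized entries and $a_n=\sqrt n$, the ESD tends to the semicircular law $F$.

The study of the rate of this convergence in the norm $\|G\|=\sup_x|G(x)|$ goes back to Bai \cite{Bai}. G\"otze and Tikhomirov \cite{GT} proved $\|\E F_n-F\|=O(n^{-1/2})$ with four moments and $\|F_n-F\|=O_p(n^{-1/2})$ with twelve. Bai, Hu, Pan and Zhou \cite{BHPZ} lowered twelve to six through a variance bound for the Stieltjes transform, and left open the exact rate and the optimal conditions. For light tails the rate is now known to be much faster than $n^{-1/2}$. It is $n^{-1}$ up to logarithms with four moments \cite{GNT}, and exactly $n^{-1}\log n$ in the bulk for subexponential entries \cite{BLZ}.

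Much less is known when the variance is infinite. For i.i.d.\ entries in the domain of attraction of an $\alpha$-stable law, Ben Arous and Guionnet \cite{BAG} found the limit of $F_n$. Benaych-Georges, Guionnet and Male \cite{BGM} showed that integrals of absolutely continuous functions against $F_n$ have Gaussian fluctuations of order $n^{-1/2}$. For stable entries, Bordenave and Guionnet \cite{BG} proved a local law on compact sets avoiding finitely many exceptional points. Aggarwal, Lopatto and Yau \cite{ALY} reached much shorter scales in part of the spectrum, for stable entries perturbed by variables of finite variance. For $\|F_n-\E F_n\|$, the best bound we know of is $O_p(\sqrt{\log n/n})$. It follows from the concentration inequalities of \cite{GL,BCC} and a union bound. For an independent sample, the Dvoretzky--Kiefer--Wolfowitz inequality \cite{DKW,Ma} removes the logarithm.

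In this paper we show that the logarithm can be removed for spectra as well, and that $n^{-1/2}$ is the exact rate for heavy tails. As in \cite{BHPZ}, the entries may all have different laws, which may depend on $n$.

\begin{theorem}\label{th1}
Let $0<\alpha_1\le\alpha_2<2$ and $C_0\ge1$, and let $T$ be a nonincreasing function on $[1,\infty)$ with $T(1)=1$. Assume that
\begin{itemize}
\item $C_0^{-1}y^{-\alpha_2}\le T(yt)/T(t)\le C_0y^{-\alpha_1}$ for all $y,t\ge1$;
\item $x_{ij}$ is symmetrically distributed and $\P(|x_{ij}|>t)\le C_0T(t)$ for all $i\le j$ and $t\ge1$;
\item $\P(|x_{ij}|>t)\ge C_0^{-1}T(t)$ for all $i<j$ and $t\ge1$.
\end{itemize}
Then there are $c,C,n_0>0$, depending only on $\alpha_1,\alpha_2,C_0$, such that for $n\ge n_0$
\begin{align}\label{main}
cn^{-1/2}\le\E\|F_n-\E F_n\|\le Cn^{-1/2},
\end{align}
and
\begin{align}\label{dkw}
\P\left(\sqrt n\,\|F_n-\E F_n\|>C+t\right)\le e^{-2t^2}\quad\text{for all }t\ge0.
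\end{align}
\end{theorem}

\begin{theorem}\label{th2}
Assume that the $x_{ij}$, $i\le j$, are i.i.d.\ with a fixed symmetric law, and that $\P(|x_{11}|>t)$ is regularly varying with index $-\alpha$, $0<\alpha<2$. Choose $a_n$ with $n\P(|x_{11}|>a_n)\to1$. Then $\sqrt n(F_n-\E F_n)$ converges in distribution, in the uniform norm on $\R$, to a centered Gaussian process $\mathbb B\not\equiv0$ whose paths are continuous and vanish at $\pm\infty$. In particular, $\sqrt n\,\|F_n-\E F_n\|$ converges in distribution to $\|\mathbb B\|$.
\end{theorem}

\begin{remark}
Theorem \ref{th1} allows lattice laws such as the symmetrized St.~Petersburg law, which belongs to no domain of attraction. It does not require $F_n$ to have a limit. By \eqref{main}, for every distribution function $G$ the quantity $\E\|F_n-G\|$ has the exact order $n^{-1/2}+\|\E F_n-G\|$. We do not estimate the second term. Nor do we treat asymmetric entries, or laws that violate the first assumption.
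\end{remark}

Under these assumptions there is no scalar equation for the Stieltjes transform. Its place is taken by a system of equations for $n$ probability laws, and we need this system to be stable up to the real axis at every energy. The main idea is that the system depends holomorphically on the \emph{laws}. Stability then follows from a version of the Schwarz lemma, in the spirit of the fixed point theorem of Earle and Hamilton \cite{EH}. The Bessel transform in the equations comes from \cite{KSV,BGM}. As in \cite{BHPZ}, we estimate fluctuations through the equations themselves. For high moments we do this in the manner of Chatterjee \cite{Ch}.

Section 2 contains the stability estimate. Both theorems are proved in Section 3, and four auxiliary lemmas are collected in Section 4. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\alpha_1,\alpha_2,C_0$ and on fixed orders of moments, and $n$ is always large. We write w.o.p.\ for ``with probability at least $1-n^{-D}$, for every fixed $D$''.

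\section{The main tool}
The distance $\|F_n-\E F_n\|$ does not depend on $a_n$, so we choose $a_n$ with $c\le nT(a_n)\le C$. Put $\beta_k=\alpha_k/2$, $\gamma=\frac14\min(\beta_1,1-\beta_2)$, $\ep=\gamma/100$, and
\[
\om(x)=\max(x^{\beta_1},x^{\beta_2}),\qquad \tau(x)=nT(\max(1,a_nx^{-1/2})).
\]
Then $\om(xy)\le\om(x)\om(y)$ and $cn^{1/\beta_2}\le a_n^2\le Cn^{1/\beta_1}$, so $n^{1+4\ep}=o(a_n^2)$. The assumptions give the following bounds, with $c_0>0$ a small constant and $i\ne j$ in the lower bounds:
\begin{gather}
c\tau(x)\le n\P(xw_{ij}^2>1)\le n\E\min(1,xw_{ij}^2)\le C\tau(x)\le C\om(x),\label{t1}\\
\tau(x/y)\le Cy^{-\beta_1}\tau(x),\quad \tau(x)\ge c\min(x^{\beta_1},x^{\beta_2})\quad(x\le a_n^2,\ y\ge1),\label{t2}\\
n\P(c_0<xw_{ij}^2\le1)\ge\tau(x)\quad(x\le n^{1+4\ep}).\label{t3}
\end{gather}
For $\re r\ge0$ let $\Psi_{ij}(r)=\E(1-e^{-rw_{ij}^2})$. Since $\re(1-e^{-w})\ge c|w|^2$ when $\re w\ge0$ and $|w|\le1$, we have
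\begin{equation}\label{psi}
\begin{gathered}
n|\Psi_{ij}(r)-\Psi_{ij}(r')|\le C\tau(|r-r'|),\\
n\re\Psi_{ij}(r)\ge c\tau(|r|)\quad(i\ne j,\ |r|\le n^{1+4\ep}).
\end{gathered}
\end{equation}

We write $z=u+\ii v$ and $\la=-\ii z$. Let $v_0=n^{-1/2-\ep}$ and $A=2+14/\beta_1$, let $v_1\ge4$ be a large constant, and set
\[
\cD=\{z:\ |u|\le3\log^An,\ v_0/2\le v\le v_1\}.
\]
The letter $K$ denotes a quantity of the form
\[
\exp\left(C\log^C(3+|u|+|\log v|)\right),
\]
which may also change from line to line. A $K$ in a conclusion may depend on the $K$ in the hypothesis. On $\cD$ we have $K=n^{o(1)}$.

A \emph{family} is an $n$-tuple $\nu=(\nu_i)$ of probability measures on $\{\re r\ge0\}$. Its \emph{exponent} $\rho=(\rho_j)$ and the functions $\phi_j$ are defined for $t\ge0$ by
\[
\rho_j(t)=\sum_{i\ne j}\int\Psi_{ij}(tr)\,\nu_i(dr),\qquad\phi_j(t)=e^{-\la t-\rho_j(t)}.
\]
Here $e^{-\rho_j}$ is the Laplace transform of a compound Poisson variable $\Sigma_j$ with $\re\Sigma_j\ge0$. Given $\Sigma_j$, the function $e^{-t(\la+\Sigma_j)}$ is the characteristic function of a Cauchy law. Hence $\phi_j(t)=\E e^{\ii t\xi_j}$, $t\ge0$, for a real variable $\xi_j$ with a continuous density bounded by $1/v$. Let $\cT\nu$ be the family of the laws of $\ii/\xi_j$. By Lemma \ref{hankel}, this family and the family of the laws of $(\la+\Sigma_j)^{-1}$ have the same exponent, namely
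\[
\Phi(\rho)=\cS\phi,\qquad\text{where}\quad(\cS f)_j(t)=\sum_{i\ne j}\E(\cH f_i)(tw_{ij}^2)
\]
and $\cH$ is the Hankel transform defined in that lemma.

For a function on $(0,\infty)$ put $\|f\|_\pm^2=\int_0^\infty|f|^2(1+t)^{\pm4}\,dt/t$, and note that $\|f\|_{L^1}\le\|f\|_+$. For $n$-tuples put
\[
\|f\|_\pm^2=\frac1n\sum_j\|f_j\|_\pm^2,\qquad\langle f,g\rangle=\frac1n\sum_j\int_0^\infty f_jg_j\frac{dt}t.
\]
The operator $\cS$ is symmetric for this bilinear form. Let $B\ge1$ and split the expectation in $\cS f$ according to whether $w_{ij}^2\le B$. By Lemma \ref{hankel} and \eqref{t1}, this gives $\cS f=g^{1}+g^{2}$ with $g^1_j(0)=0$ and
\begin{align}\label{split}
\operatorname{Lip}(g^1_j)\le\frac{CB}n\sum_i\|f_i\|_{L^1},\qquad\|g_j^2\|_-\le\frac{CB^{-\beta_1}}n\sum_i\|f_i\|_+.
\end{align}
In particular $\|\cS f\|_-\le Cn^{-1}\sum_i\|f_i\|_+$.

We call a family \emph{regular} if
\[
\frac1n\sum_i\int\om(|r|)\,\nu_i(dr)\le K,\qquad\frac1n\sum_i\nu_i(K^{-1}\le|r|\le K)\ge K^{-1}.
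\]
For a regular family and $z\in\cD$, \eqref{psi} gives $\re\rho_j(t)\ge t^{\beta_1}/K$ on $[1,n]$, and $vt\ge t^{1/3}$ for $t\ge n$. Therefore
\begin{equation}\label{reg}
\begin{gathered}
|\rho_j(t)-\rho_j(t')|\le K\om(|t-t'|),\qquad\|\rho\|_-\ge K^{-1},\\
|\phi_j(t)|\le e^{-t^c/K}\quad(t\ge1).
\end{gathered}
\end{equation}
Recall the truncation inequality
\begin{align}\label{trunc}
\P(|\xi-u|\ge y)\le y\int_0^{2/y}|1-\E e^{\ii t(\xi-u)}|\,dt .
\end{align}
It follows that $\P(|\xi_j|>K)\le1/16$ and that the density of $\xi_j$ is bounded by $K$ and $K$-Lipschitz. So $\cT\nu$ is again regular.

\begin{lemma}\label{tool}
There is an exponent $\rho^*=\Phi(\rho^*)$, holomorphic in $z\in\mathbb C^+$, with $|\rho_j^*(t)|\le C\om(t/v)$ and the following properties.
\begin{itemize}
\item[(a)] If $v=v_1$, then $\|\rho-\rho^*\|_-\le2\|\rho-\Phi(\rho)\|_-$ for every exponent $\rho$ of finite norm.
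\item[(b)] If $z\in\cD$, then $\rho^*$ is the exponent of a regular family, and $|\rho_j^*(t)|\le Ct^{\beta_1}$ for $t\le1$.
\item[(c)] If $z\in\cD$ and $\rho$ is the exponent of a regular family, then
\[
\|\rho-\rho^*\|_-\le K\|\rho-\Phi(\rho)\|_-+K\|\rho-\rho^*\|_-^{1+c}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Existence and (a).} Two exponents satisfy $|\phi_j-\phi_j'|\le e^{-vt}|\rho_j-\rho_j'|$. So for $v\ge4$, \eqref{split} shows that $\Phi$ has Lipschitz constant at most $C(B/v+B^{-\beta_1})$. This is at most $1/2$ for $v\ge v_1$ if $B$ and then $v_1$ are large.

The iterates $\Phi^k(0)$ are exponents of families supported in $|r|\le1/v$. They are holomorphic in $z$, equicontinuous in $t$, and bounded by $C\om(t/v)$. They converge for $v\ge v_1$, and hence for all $z$ by Vitali's theorem. The limit $\rho^*$ is a fixed point, and it is the exponent of a weak limit point $\nu$ of these families. Part (a) follows.

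\emph{Proof of (b).} Let $\bar\tau(t)=n^{-1}\sum_i\int\tau(t|r|)\,d\nu_i$ and $t_1=n^{1/2+2\ep}$. By \eqref{psi},
\[
c\bar\tau(t)-1\le\re\rho_j^*(t)\le|\rho_j^*(t)|\le C\bar\tau(t)\qquad(t\le t_1).
\]
If $\bar\tau(1)\ge1$, then \eqref{t2} gives $\re\rho_j^*(t)\ge ct^{\beta_1}-1$ on $[1,t_1]$, so $\|\phi_j^*\|_{L^1}\le C$. Then $|\cH\phi_j^*(t)|\le C\min(1,t)$, and the equation gives $|\rho_j^*(1)|\le C$. Thus $\bar\tau(1)\le C$ in every case, and $|\rho_j^*(t)|\le Ct^{\beta_1}$ for $t\le1$.

Now consider $\nu^*=\cT\nu$, which also has exponent $\rho^*$. By \eqref{trunc} and the density bound $1/v$, we have $\nu_j^*(K^{-1}\le|r|\le4/v)\ge1/2$ and $\nu_j^*(|r|<K^{-1})\le1/16$. Hence $\re\rho_j^*(t)\ge t^{\beta_1}/K$ on $[1,t_1]$. So the density of $\xi_j$ is at most $K$, the family $\nu^*$ is regular, and
\begin{align}\label{eighth}
\nu_j^*(K^{-1}\le|r|\le K)\ge7/8.
\end{align}

\emph{Proof of (c).} Let $\cA g=-\cS(\phi^*g)$ be the derivative of $\Phi$ at $\rho^*$. We first prove that
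\begin{align}\label{lin}
\|g\|_-\le K\|g-\cA g\|_-\quad\text{whenever }\|g\|_-<\infty.
\end{align}
Identify a law of $\xi$ on $\R\setminus\{0\}$ with the law of $\ii/\xi$, and let $\mu^*$ correspond to $\nu^*$. A \emph{disc} is a collection $\mu^\zeta=(\mu_j^\zeta)$, $|\zeta|<1$, of laws on $\R$ such that $\mu^0=\mu^*$ and $\int e^{\ii tx}\mu_j^\zeta(dx)$ is holomorphic in $\zeta$ for every $t>0$. The characteristic functions are then harmonic in $\zeta$ for all real $t$. So the measures themselves satisfy Poisson's formula and Harnack's inequality
\[
\frac{1-|\zeta|}2\,\mu^*\le\mu^\zeta\le\frac2{1-|\zeta|}\,\mu^*.
\]
By Lemma \ref{hankel} and Vitali's theorem, the exponent $\rho^\zeta$ of $\mu^\zeta$ is holomorphic in $\zeta$. It is bounded by $K\om(t)$ for $|\zeta|\le1/2$. Let $\cB$ be the set of \emph{velocities} $\partial_\zeta\rho^\zeta|_{\zeta=0}$ of all discs. This set is invariant under multiplication by $e^{\ii\theta}$, and its elements have norm at most $K$. If a disc has velocity $h$, then $\cT\mu^\zeta$ is a disc with velocity $\cA h$. The average of two discs is a disc with the average velocity.

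Take a disc with velocity $h$ and a number $0<\de\le1/8$. Define
\[
\tilde\mu^\zeta=\cT\left(\tfrac12\cT\mu^{(1-\de)\zeta}+\tfrac12\cT^2\mu^{(1-\de)\zeta}\right),\qquad|\zeta|\le1.
\]
The average of $\mu^{(1-\de)\zeta}$ over $|\zeta|=1$ is $\mu^*$. By \eqref{eighth} and Markov's inequality, $\mu^{(1-\de)\zeta}$ is regular for $\zeta$ in a subset $E$ of the unit circle of normalized measure at least $1/2$. By Lemma \ref{dens}, for $\zeta\in E$ each $\tilde\mu_j^\zeta$ has density at least
\[
p(x)=K^{-1}(1+|x|)^{-d},\qquad d\le\log K.
\]
The same lemma gives this bound for $\mu_j^*$. So by Harnack's inequality $\tilde\mu_j^\zeta$ has density at least $\de p/2$ on the whole circle. Let $q$ be the outer function with $|q|=1$ on $E$, $|q|=\de/2$ off $E$, and $q(0)>0$. Then $q(0)\ge\sqrt{\de/2}$.

Call $f=(f_j)$ \emph{admissible} if $\|f\|_+<\infty$ and $f_j(t)=\int e^{\ii tx}k_j(x)\,dx$ vanishes for $t\le0$, where $|k_j|\le p/2$. For such $f$ the real measures
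\[
\tilde\mu_j^\zeta+2\re\left(e^{\ii\theta}\zeta q(\zeta)k_j(x)\right)dx
\]
have mass one. They are nonnegative, being Poisson integrals of nonnegative boundary values. For $t>0$, the second term adds $e^{\ii\theta}\zeta q(\zeta)f_j(t)$ to the characteristic function. So these measures form a disc, and
\begin{align}\label{enl}
\frac{1-\de}2(\cA^2+\cA^3)h+e^{\ii\theta}q(0)\cS f\in\cB.
\end{align}

Suppose now that $\|g\|_-=1$ and $\|g-\cA g\|_-\le\de$, and put $\ell(h)=\langle\phi^*g,h\rangle$. By the symmetry of $\cS$,
\[
|\ell(h)-\ell(\cA h)|\le K\de\|h\|_-,\qquad\ell(\cS f)=-\langle f,\cA g\rangle.
\]
Let $b=\sup_\cB|\ell|$, so that $b\le K$. Applying $\ell$ to \eqref{enl}, we get
\[
(1-\de)(b-K\de)+\sqrt{\de/2}\,|\langle f,\cA g\rangle|\le b.
\]
Therefore $|\langle f,\cA g\rangle|\le K\sqrt\de$ for every admissible $f$.

By \eqref{split}, $\cA g=g^1+g^2$ with $\|g^2\|_-\le1/8$, $g_j^1(0)=0$ and $\operatorname{Lip}(g_j^1)\le K$. Put $f^0=\overline{g^1}(1+t)^{-4}$, extended by zero to $t<0$. Since $\|g^1\|_-\ge3/4$, we have $|\langle f^0,\cA g\rangle|\ge15/32$. Let $f$ be the convolution of $f^0$ with $d$ uniform densities on $[0,\eta/d]$. Then $|f-f^0|\le K\min(\eta,t)(1+t)^{-4}$, so $\|f-f^0\|_+\le1/8$ for some $\eta=1/K$. Thus $|\langle f,\cA g\rangle|\ge1/4$. The inverse Fourier transform of $f_j$ is bounded by $K\min(1,(2d/\eta|x|)^d)$, so $f/K$ is admissible. Hence $1\le K\sqrt\de$, which proves \eqref{lin}.

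Finally take $g=\rho-\rho^*$. By \eqref{reg}, $g-\cA g=\rho-\Phi(\rho)+\cS f$ with $|f_j|\le K|g_j|^2(1+t)^{-10}$. The H\"older bound in \eqref{reg} gives $\sup_t|g_j(t)|(1+t)^{-6}\le K\|g_j\|_-^c$ for some $c\le1$. So $\|f_j\|_+\le K\|g_j\|_-^{1+c}$, and (c) follows from \eqref{lin} and Jensen's inequality.
\end{proof}

\section{The proofs of Theorems \ref{th1} and \ref{th2}.}
We first reduce the theorems to two lemmas and then prove these lemmas. Write $\bW=\bW_n$, let $s_n$ be the Stieltjes transform of $F_n$, and set
\begin{gather*}
\bR=(\la+\ii\bW)^{-1},\qquad r_j=R_{jj},\qquad y_j=\re r_j,\qquad m=\frac1n\sum_jr_j=-\ii s_n(z),\\
\Lambda=\int\frac{dF_n(x)}{|x-z|},\qquad H=\sqrt n(F_n-\E F_n),\qquad\de=n^{-1/2}v^{-1+\gamma}.
\end{gather*}
On $\cD$ we have $\de\le n^{-\gamma/4}$. From now on $\rho$ is the exponent of the family of point masses at $r_1,\dots,r_n$. A superscript $(j)$ means that row and column $j$ have been removed; we keep the normalization $1/n$ and put $r_j^{(j)}=0$. Let $\E_j$ be the expectation over row $j$, and let $\ba_j$ be the $j$th column without $w_{jj}$. We shall use
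\begin{equation}\label{id}
\begin{gathered}
\sum_i|R_{ij}|^2=\frac{y_j}v,\qquad r_i-r_i^{(j)}=\frac{R_{ij}^2}{r_j},\qquad\frac1n\sum_j|r_j|\le\Lambda,\\
r_j^{-1}=\la+\ii w_{jj}+\ba_j^T\bR^{(j)}\ba_j .
\end{gathered}
\end{equation}

\begin{lemma}\label{l1}
For $z\in\cD$ and each fixed $p$,
\[
\|s_n(z)-\E s_n(z)\|_{L^p}\le Kn^{-1/2}v^{-1+\gamma}.
\]
W.o.p., $\Lambda\le K$ throughout $\cD$. If $z\in\cD$ and $u\ge3$, then w.o.p.
\[
\sum_j\E_j\arg(\ii/r_j)\le Cnu^{-\beta_1}.
\]
\end{lemma}

\begin{lemma}\label{l2}
We have $\E\sup_{|u|\ge\log^An}|H(u)|\le C/\log n$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th1}]
Let $G^v$ denote the convolution of a function $G$ with the Cauchy density of scale $v$. The derivatives $\partial_vH^v$ and $\partial_uH^v$ are the real and imaginary parts of $\pi^{-1}\sqrt n(s_n-\E s_n)$. Let $3\le U\le2\log^An$, and let $K_U$ denote a quantity of the form $\exp(C\log^CU)$. The function $|s_n-\E s_n|^p$ is subharmonic. Averaging it over discs of radius $v/2$ and using Lemma \ref{l1} with $p=4/\gamma$, we get
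\[
\E\sup_{|u|\le U}\sqrt n\,|s_n-\E s_n|(u+\ii v)\le K_Uv^{-1+\gamma/2}\qquad(v_0\le v\le1).
\]
Also $|F_n(u)-F_n^{v_0}(u)|\le Cv_0\Lambda(u+\ii v_0)$. Integrating in $v$, we obtain for $v_0\le v\le1$
\begin{align}\label{mod}
\E\sup_{|u|\le U}\left(|H(u)-H^v(u)|+v|\partial_uH^v(u)|\right)\le K_U(v^{\gamma/2}+n^{-\ep/2}).
\end{align}

Let $N=n(1-F_n^v(u))=\pi^{-1}\sum_k\arg(z-\la_k)$. Then
\[
N-N^{(j)}=\pi^{-1}\arg(\ii/r_j)\in[0,1].
\]
Lemma \ref{mart} gives $\|H^v(u)\|_{L^4}\le C$. With \eqref{mod} for $v=1$, this shows that $\E\sup_{|u|\le3}|H(u)|\le C$.

Now let $3\le U\le\log^An$. Choose $v=1/K_U$ so that the right side of \eqref{mod}, for the range $|u|\le2U$, is at most $1/U$. A grid of mesh $v$ in $[U,2U]$ has at most $e^p$ points, where $p=C\log^CU$. Since $n^{-1/p}\le U^{-1}$, the exceptional event in the last claim of Lemma \ref{l1} is negligible in $L^p$. So Lemma \ref{mart} gives $\|H^v(u)\|_{L^{2p}}\le Cp^2U^{-\beta_1/2}$ at each grid point. Hence
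\[
\E\sup_{U\le u\le2U}|H(u)|\le CU^{-\beta_1/4}.
\]
The same holds for negative $u$, since $-\bW$ has the same law as $\bW$. Summing over dyadic intervals and adding Lemma \ref{l2}, we find
\begin{align}\label{tail}
\E\sup_{|u|\ge U}|H(u)|\le CU^{-\beta_1/4}+C/\log n\qquad(U\ge3).
\end{align}
This proves the upper bound in \eqref{main}. By interlacing, a change of row and column $j$ changes $F_n$ by at most $1/n$. The bounded differences inequality, applied to the rows of the lower triangle, now gives \eqref{dkw}.

For the lower bound take $z=U+\ii$ with $U$ a large constant, and fix $i<j$. The difference $N-N^{(i,j)}$ is $\pi^{-1}$ times the sum of the arguments of the two eigenvalues of a $2\times2$ Schur complement. These eigenvalues lie in $\mathbb C^+$, and the Schur complement equals
\[
\begin{pmatrix}U&-w_{ij}\\-w_{ij}&U\end{pmatrix}+\mathbf E,\qquad\|\mathbf E\|\le1+|w_{ii}|+|w_{jj}|+\sum_{k\ne i,j}(w_{ki}^2+w_{kj}^2).
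\]
Here $\mathbf E$ and $N^{(i,j)}$ are independent of $w_{ij}$. By \eqref{t1}, $\P(\|\mathbf E\|\le U/100)\ge0.99$ for large $U$. So $\E(N-N^{(i,j)}\mid w_{ij})$ is at most $0.1$ when $|w_{ij}|\le1$ and at least $0.9$ when $|w_{ij}|\ge2U$. Therefore $\operatorname{Var}\E(N\mid w_{ij})\ge c/n$, and Bessel's inequality gives $\operatorname{Var}N\ge cn$. Since $\|H^1(U)\|_{L^4}\le C$, we conclude that $\E\|H\|\ge\E|H^1(U)|\ge c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
By Potter's bounds, the assumptions of Theorem \ref{th1} hold with $T(t)=\P(|x_{11}|>t)/\P(|x_{11}|>1)$. By \eqref{mod} and \eqref{tail}, $H$ is asymptotically tight in the uniform norm, and every limit point has continuous paths vanishing at $\pm\infty$.

Corollary 1.6 of \cite{BGM} states that the variables $\int f\,dH$ converge jointly to centered Gaussian variables, for absolutely continuous $f$ of finite variation vanishing at $\pm\infty$. For a trapezoid function $f$, this integral is the average of $H$ over $[u,u+\eta]$ minus its average over $[-U-1,-U]$. Letting $\eta\to0$ and $U\to\infty$, we see that the limit point is unique, centered and Gaussian. It is nonzero by \eqref{main} and \eqref{dkw}.
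\end{proof}

\subsection{Two preliminary lemmas}
For $\re w\ge0$ and $\re(w+q)\ge0$ we have
\begin{equation}\label{exp}
\begin{gathered}
|e^{-w-q}-e^{-w}|\le\frac{C|q|}{1+\re w},\\
|e^{-w-q}-e^{-w}+qe^{-w}|\le\frac{C|q|^2}{(1+\re w)^2}.
\end{gathered}
\end{equation}
To check this, treat $|q|\le(1+\re w)/2$ by Taylor's formula and the other case by the triangle inequality.

Fix a constant $B$ with $\P(|w_{ij}|>B)\le1/(2n)$, and join $i\ne j$ if $|w_{ij}|>B$. Let $\cC(j)$ be the connected component of $j$. Its size is dominated by that of a subcritical branching process, and so has bounded moments. Define
\[
\kappa_{ij}=\frac{|R_{ij}|^2}{y_iy_j},\qquad\theta_j=\frac1n\bigg(\frac1v+|\cC(j)|(1+\om(1/v))^2+\sum_{i\notin\cC(j)}\kappa_{ij}\,\om(y_i)\bigg).
\]

\begin{lemma}\label{loc}
Let $z\in\cD$. For all $j,k,t$,
\begin{equation}\label{inc}
\begin{gathered}
|\rho_k(t)-\rho_k^{(j)}(t)|\le C\om(t)\theta_j,\\
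|m-m^{(j)}|+|\Lambda-\Lambda^{(j)}|\le C\theta_j.
\end{gathered}
\end{equation}
For each fixed $q$ we have $(n^{-1}\sum_j\E\theta_j^q)^{1/q}\le K\de^2v^\gamma$, and the same holds for the minors of order $n-1$.
\end{lemma}

\begin{proof}
By \eqref{id}, $|r_i-r_i^{(j)}|\le\kappa_{ij}y_i$. So \eqref{exp} and \eqref{t1} give
\[
n|\Psi_{ik}(tr_i)-\Psi_{ik}(tr_i^{(j)})|\le C\kappa_{ij}\,\om(t)\,\om(y_i).
\]
For $i\in\cC(j)$ we use the bound $C\om(t)\om(1/v)$ instead. This proves the first part of \eqref{inc}. The second part follows from interlacing.

Let $\bW^\circ$ keep only the off-diagonal entries of $\bW$ with $|w_{ij}|\le B$, and let $\bP_i$ be the coordinate projection on $\cC(i)$. Then $[\bP_i,\bW]=[\bP_i,\bW^\circ]$, so
\[
\bR\bP_i-\bP_i\bR=\ii\bR[\bP_i,\bW^\circ]\bR.
\]
For $i\notin\cC(j)$, the $(i,j)$ entry of this identity gives $|R_{ij}|\le\|\bR e_i\|\,\|[\bP_i,\bW^\circ]\bR e_j\|$. Since $\|\bR e_j\|^2=y_j/v$, we get
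\[
\sum_{i\notin\cC(j)}\kappa_{ij}\le\frac{b_j}{v^2},\qquad b_j=\frac{e_j^T\bR^*\bB\bR e_j}{\|\bR e_j\|^2},\qquad\bB=\sum_i[\bP_i,\bW^\circ]^*[\bP_i,\bW^\circ].
\]
Let $\bC=\operatorname{diag}(|\cC(i)|)$. Then $\bB\le2\bW^\circ\bC\bW^\circ+2\sum_i\bP_i(\bW^\circ)^2\bP_i$, and the last sum is a block diagonal part of $\bC^{1/2}(\bW^\circ)^2\bC^{1/2}$. H\"older's inequality for Schatten norms gives, for integers $k$,
\[
\E\tr\bB^k\le C\,\E\left(\tr\bC^{2k}+\tr(\bW^\circ)^{4k}\right)\le Cn.
\]
The last step holds because the entries of $\bW^\circ$ are centered with moments $O(1/n)$, and a closed walk with $l$ distinct edges has at most $l+1$ vertices. By Jensen's inequality,
\[
\sum_jy_jb_j^k\le v\tr(\bR^*\bB^k\bR)\le v^{-1}\tr\bB^k.
\]
Moreover $y_j\ge v/(v^2+\|(\bW-u)e_j\|^2)$, so \eqref{t1} gives $\E y_j^{-s}\le Kv^{-s}$ for $s\le\beta_1/2$. For $k$ large compared with $q$, H\"older's inequality now yields
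\[
\Big(n^{-1}\sum_j\E b_j^q\Big)^{1/q}\le Kv^{-2/k}.
\]
Finally $\sum_i\kappa_{ij}y_i=1/v$. So for $\beta\in\{\beta_1,\beta_2\}$,
\[
\sum_{i\notin\cC(j)}\kappa_{ij}y_i^\beta\le b_j^{1-\beta}v^{-2+\beta}.
\]
Since $\beta_1\ge4\gamma$ and $1-\beta_2\ge4\gamma$, the moment bound follows on taking $2/k\le\gamma$.
\end{proof}

Let $q_0=1/(1-\beta_2)$, and define
\[
L_j(t)=\E_je^{-t(r_j^{-1}-\la)},\qquad\Theta_j=\Big(\frac1n\sum_{l\ne j}(\theta_l^{(j)})^{q_0}\Big)^{1/q_0}.
\]
By Lemma \ref{loc}, $\|\Theta_j\|_{L^q}\le K\de^2$ for each fixed $q$.

\begin{lemma}\label{lap}
Let $z\in\cD$ and $\Lambda^{(j)}\le K$. Then
\begin{align}\label{L1}
\big|L_j(t)-e^{-\rho_j^{(j)}(t)}\big|\le K\om(t)^2\Theta_j .
\end{align}
If in addition the point masses at the $r_i^{(j)}$ form a regular family, then $|L_j(t)|\le n^{-10}$ for $n^\ep\le t\le n$, and
\begin{align}\label{L2}
\big\|e^{-\la t}\big(L_j-e^{-\rho_j^{(j)}}\big)\big\|_+\le Kn^{4\ep}\Theta_j.
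\end{align}
\end{lemma}

\begin{proof}
Write $\bM=\bR^{(j)}$ and $\ba_j=(a_i)$. In this proof $y_i$, $\kappa_{il}$ and $\cC(l)$ refer to the minor. By symmetry, the entry $w_{jj}$ changes $L_j(t)$ by at most $C\om(t)^2/n$.

Write $\ba_j^T\bM\ba_j=\Sigma+Q$, where $\Sigma=\sum_ia_i^2M_{ii}$. Given the $|a_i|$, the variable $Q$ has mean zero and second absolute moment $2\sum_{i\ne l}a_i^2a_l^2|M_{il}|^2$. Put $p_i=\min(1,ta_i^2y_i)$. By \eqref{exp},
\[
|\E_je^{-t(\Sigma+Q)}-\E_je^{-t\Sigma}|\le C\sum_{i\ne l}\E_j\min(1,\kappa_{il}p_ip_l).
\]
A term with $i\notin\cC(l)$ is at most $Cn^{-2}\om(t)^2\kappa_{il}\om(y_i)\om(y_l)$. For the other terms we use $|M_{il}|^2\le\min(y_i,y_l)/v$, which gives
\[
\min(1,\kappa_{il}p_ip_l)\le\min(1,ta_i^2/v)\min(1,ta_l^2/v).
\]
The expectation of the right side is at most $Cn^{-2}\om(t)^2\om(1/v)^2$. So by H\"older's inequality the whole sum is at most
\[
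C\om(t)^2\,\frac1n\sum_l(1+y_l^{\beta_2})\theta_l^{(j)}\le K\om(t)^2\Theta_j.
\]
Next, $\E_je^{-t\Sigma}=\prod_i(1-\Psi_{ij}(tM_{ii}))$. This differs from $e^{-\rho_j^{(j)}(t)}$ by at most $\sum_i|\Psi_{ij}(tM_{ii})|^2\le C\om(t)^2\Theta_j$. This proves \eqref{L1}.

Now let $n^\ep\le t\le n$, and consider the at least $n/K$ indices $l$ with $K^{-1}\le|M_{ll}|\le K$. By \eqref{t3}, the variable $t|M_{ll}|a_l^2$ falls in each of $(c_0,1]$ and $(c_0^2/2,c_0/2]$ with probability at least $\pi_n=n^{-1+\ep\beta_1/2}$. So we may generate $a_l$ as follows. With probability $\pi_n$ we call $l$ \emph{active}, draw one magnitude $b_l$ from the first range and one magnitude $b_l'$ from the second, and choose $a_l$ uniformly from $\{\pm b_l,\pm b_l'\}$. Otherwise we draw $a_l$ from the remaining part of its law.

By \eqref{id}, each of these $l$ has at most $n^{4/5}$ indices $l'$ with $|M_{ll'}|>n^{-1/10}$. Scan the indices in order and select the active ones, skipping those that are related in this way to an index already selected. Except with probability $e^{-n^c}$, this produces a set $J$ of $k=\lceil\log^2n\rceil$ active indices with $|M_{ll'}|\le n^{-1/10}$ for all $l\ne l'$ in $J$. Condition on everything except the four-point choices in $J$. Then
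\begin{gather*}
e^{-t\ba_j^T\bM\ba_j}=\varkappa\,e^{-S}\prod_{l\in J}f_l(a_l),\\
f_l(a)=e^{-ta^2M_{ll}-ah_l},\qquad S=t\sum_{l\ne l'\in J}a_la_{l'}M_{ll'},
\end{gather*}
with constants $\varkappa$ and $h_l$. The absolute values of the terms of $S$ add up to at most $n^{-1/11}$. The left side has modulus at most one for every choice, so $|\varkappa|\prod_l\max|f_l|\le2$. The ratio
\[
\frac{f_l(b_l)f_l(-b_l)}{f_l(b_l')f_l(-b_l')}=e^{-2tM_{ll}(b_l^2-b_l'^2)}
\]
has an exponent of modulus in $[c_0,2]$, so its distance from $1$ is at least $c$. Thus the four values of $f_l$ cannot be nearly equal, and $|\E f_l|\le(1-c)\max|f_l|$. Expand $e^{-S}$ to order $120$. Each monomial involves at most $240$ indices, so the conditional expectation is at most $C(1-c)^{k-240}+Cn^{-11}$. This gives $|L_j(t)|\le n^{-10}$.

For \eqref{L2}, use \eqref{L1} when $t\le n^\ep$, the last bound and \eqref{reg} when $n^\ep\le t\le n$, and the factor $e^{-vt}$ when $t\ge n$.
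\end{proof}

\subsection{The proof of Lemma \ref{l1}}
Let $m^*=n^{-1}\sum_j\int_0^\infty\phi_j^*\,dt$, so that $|m^*|\le K$. We measure the error in the equations by
\[
Z=\Big(\rho-\Phi(\rho),\ m-\frac1n\sum_j\int_0^\infty\phi_j\,dt\Big).
\]
This is an element of the Hilbert space with norm $|(g,s)|^2=\|g\|_-^2+|s|^2$, whose inner product we denote by a dot.

\emph{Step 1: a cutoff.} If $\Lambda\le K$ and $\|\rho\|_-\ge K^{-1}$, then the point masses at the $r_i$ form a regular family. Indeed $\|\rho\|_-\le Cn^{-1}\sum_i\om(|r_i|)$, and the indices with $|r_i|\notin[1/y,y]$ contribute at most $C(y^{-\beta_1}+\Lambda y^{\beta_2-1})$ to this bound. The same criterion applies to the minors. Also
\[
\Lambda(z)\le C+C\sum_{k\ge0:\ 2^kv\le v_1}\re m(u+\ii2^kv).
\]
So we can fix $K_1=K_1(z)$, of the form $K$, with two properties. First, $\|\rho^*\|_-\ge2/K_1$. Second, $\Lambda(z)\le K_1$ whenever $|m-m^*|\le1$ on the vertical segment from $z$ to $u+\ii v_1$. Let $\chi_0$ be equal to $1$ on $[0,1]$, equal to $0$ on $[2,\infty]$ and linear in between. Put
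\[
\chi=\chi_0(\Lambda/K_1)\,\chi_0\big(1/(K_1\|\rho\|_-)\big),\qquad Y=\chi Z.
\]
For $v=v_1$ we take $\chi=1$ instead. In that case $|r_i|\le1$, and the factor $e^{-v_1t}$ provides all the decay for which regularity is used in Step 2.

\emph{Step 2: moments of $Y$.} We claim that for every large fixed integer $p$,
\begin{align}\label{Y}
\E|Y|^{2p}\le K\de^{2p}.
\end{align}
Define
\[
V_j(r)=\big((n\Psi_{jk}(tr)I(k\ne j))_k,\ r\big),\qquad|V_j(r)|\le C(1+|r|).
\]
Let $w$ be a random variable with $\re w\ge v$ and Laplace transform $f$. By Lemma \ref{hankel}, $\E V_j(1/w)=\cV_jf$ for a linear map $\cV_j$, and $|\cV_jf|\le C(1+\|f\|_{L^1})$. The splitting used for \eqref{split} shows that $|\cV_jg|\le C\|g\|_+$ for all $g$. We have $Z=n^{-1}\sum_j(V_j(r_j)-\cV_j\phi_j)$. Put
\[
Z_j=V_j(r_j)-\cV_j\phi_j^{(j)},\qquad\Gamma=\chi|Y|^{2p-2}Y.
\]
Since $\Gamma^{(j)}$ does not depend on row $j$,
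\[
\E|Y|^{2p}=\E\,Z\cdot\Gamma=S_1+S_2+S_3,
\]
where
\begin{align*}
S_1&=\frac1n\sum_j\E\,(Z-Z_j)\cdot\Gamma,\\
S_2&=\frac1n\sum_j\E\,Z_j\cdot(\Gamma-\Gamma^{(j)}),\\
S_3&=\frac1n\sum_j\E\,(\E_jZ_j)\cdot\Gamma^{(j)}.
\end{align*}
All the integrands are bounded by $n^C$. By Lemma \ref{loc}, $\max_j\theta_j\le n^{-\gamma/4}$ w.o.p., so we may restrict the three expectations to this event. On it, if $\chi$ or $\chi^{(j)}$ is nonzero, then by \eqref{inc} both families are regular and $\Lambda,\Lambda^{(j)}\le K$. In that case \eqref{reg} and \eqref{inc} give $|Z|\le K$, $|Z_j|\le K(1+|r_j|)$ and
\[
\|\phi_j-\phi_j^{(j)}\|_++|Z-Z^{(j)}|+|\chi-\chi^{(j)}|\le K\theta_j.
\]
Consequently
\[
|\Gamma-\Gamma^{(j)}|\le K\theta_j(|Y|+\theta_j)^{2p-2},\qquad|\Gamma^{(j)}|\le K(|Y|+\theta_j)^{2p-1}.
\]

Let $x=(\E|Y|^{2p})^{1/2p}$. We omit the negligible contribution of the discarded event. Lemma \ref{loc} gives $|S_1|\le K\de^2x^{2p-1}$. For $S_2$, note that when $\Lambda\le K$, H\"older's inequality and $|r_j|\le1/v$ give
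\[
\frac1n\sum_j(1+|r_j|)\theta_j\le Kv^{-\gamma}\Big(\frac1n\sum_j\theta_j^{1/\gamma}\Big)^\gamma.
\]
So Lemma \ref{loc} yields
\[
|S_2|\le K\de^2x^{2p-2}+Kv^{-1}\de^{4p-2},
\]
and the last term is at most $K\de^{2p}$ when $p$ is large. For $S_3$, we have $\E_jZ_j=\cV_j(e^{-\la t}L_j-\phi_j^{(j)})$. Since $n^{4\ep}\de\le1$, \eqref{L2} gives $|S_3|\le K\de(x+\de)^{2p-1}$. Altogether,
\[
x^{2p}\le K(\de x^{2p-1}+\de^2x^{2p-2}+\de^{2p}),
\]
which implies \eqref{Y}.

\emph{Step 3: removal of the cutoff.} Take a rectangular grid of mesh at most $n^{-3}$ in $\cD$ that contains a given point and has its top row on $v=v_1$. By \eqref{Y}, w.o.p.\ $|Y|\le n^{-\gamma/8}$ at all grid points. Put
\[
e(z)=\|\rho-\rho^*\|_-+|m-m^*|.
\]
By Cauchy's estimate, $e$ is $n^2$-Lipschitz on $\cD$. We show by downward induction on each vertical line that $\chi=1$ and $e\le K|Y|\le n^{-\gamma/16}$ at the grid points.

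On the top row this follows from Lemma \ref{tool}(a). If it holds at the grid points above $z$, then $e\le2n^{-\gamma/16}$ on the whole segment down to $z$. So $\chi(z)=1$ and the family is regular. In Lemma \ref{tool}(c) the last term can now be absorbed in the left side, which gives $\|\rho-\rho^*\|_-\le K|Y|$. Also $|m-m^*|\le|Z|+K\|\rho-\rho^*\|_-$. This completes the induction.

Thus $\|m-m^*\|_{L^p}\le K\de$, and w.o.p.\ $\Lambda\le K$ and $e\le n^{-c}$ throughout $\cD$. This proves the first two claims of the lemma.

For the third claim, $\pi^{-1}\arg\zeta$ is the probability that a Cauchy variable with center $\re\zeta$ and scale $\im\zeta$ is negative. Hence $\pi^{-1}\E_j\arg(\ii/r_j)=\P(\xi<0)$, where $\xi$ has characteristic function $e^{-\la t}L_j(t)$ for $t\ge0$. By \eqref{L1}, \eqref{inc} and Lemma \ref{tool}(b), w.o.p.
\[
|1-e^{-vt}L_j(t)|\le Ct^{\beta_1}+|\rho_j(t)-\rho_j^*(t)|+n^{-c}\qquad(t\le1).
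\]
So \eqref{trunc} with $y=u$ gives $\P(\xi<0)\le Cu^{-\beta_1}+C\|\rho_j-\rho_j^*\|_-$. It remains to sum over $j$. \qed

\subsection{The proof of Lemma \ref{l2}}
Fix $u\ge\frac12\log^An$, and let $N$ be the number of eigenvalues larger than $u$. We first prove that for every fixed set $J$ with $|J|\le2n^{1/3}$,
\begin{align}\label{del}
\P\left(N-N^{(J)}>Cn^{1/3}\log^{-9}n\right)\le e^{-\log^2n}.
\end{align}
Write $\bW'=\bW^{(J)}$, and let $\bA$ be the block of $\bW$ with rows outside $J$ and columns in $J$. Let $k=\lceil\log^3n\rceil$. Call a real symmetric matrix \emph{tame} if it differs by a matrix of rank at most $Ck$ from some $\bQ\ge0$ with
\begin{align}\label{tame}
\max_iQ_{ii}\le a_n^2,\qquad\frac1n\sum_i\tau(Q_{ii})\le Ck.
\end{align}

Consider $\bQ_v=\im(\bW'-u-\ii v)^{-1}$. If $\tr\bQ_v\le n$, then $\bQ_v$ is tame. Otherwise some diagonal entry $(\bQ_v)_{ll}$ exceeds $1$. Then Schur's formula gives $\ba^T\bQ_v^{(l)}\ba\le1$, where $\ba$ is the $l$th column of $\bW'$ without its diagonal entry. (This use of Schur's formula comes from \cite{ESY}.) By Lemma \ref{ball}, the probability that this happens while $\bQ_v^{(l)}$ is not tame is at most $2e^{-k/2}$. The matrix $\bQ_v$ differs from $\bQ_v^{(l)}$, padded with zeros, by a matrix of rank at most two. So, except with probability $e^{-k/3}$, the matrix $\bQ_v$ is tame for all of the $O(\log n)$ values
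\[
v=2^lv_*\le2,\qquad l\ge0,\qquad v_*=(4na_n^2)^{-1}.
\]
The identity matrix is tame as well.

Let $\bP$ be the spectral projection of $\bW'$ for $|x-u|\le v_*$. Then $\bQ_{v_*}\ge2na_n^2\bP$, while a matrix satisfying \eqref{tame} has trace at most $na_n^2$. So $\bP$ has rank at most $Ck$. On the range of $\mathbf I-\bP$,
\begin{align}\label{dy}
|\bW'-u|^{-1}\le\mathbf I+C\sum_v\bQ_v .
\end{align}

Now condition on $\bW'$. Let $\bQ$ satisfy \eqref{tame}, and let $b=\log^{14/\beta_1}n$. For a column $\ba$ of $\bA$, averaging over the signs and using \eqref{t1} and \eqref{t2} gives
\[
\E\min(1,\ba^T\bQ\ba/b)\le\frac Cn\sum_i\tau(Q_{ii}/b)\le C\log^{-11}n.
\]
The columns are independent. By Bernstein's inequality, the sum of these minima over the columns is at most $M=n^{1/3}\log^{-10}n$, except with probability $e^{-n^{1/4}}$. After we discard at most $M$ columns, $\bA^T\bQ\bA$ has trace at most $Mb$. Therefore $\bA^T\bQ\bA\le b$ on a subspace of codimension at most $2M$.

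Similarly, $\sum_{i,j\in J}\min(1,w_{ij}^2)\le k$ except with probability $e^{-ck}$. In that case the $J\times J$ block $\bW_J$ is at most $\sqrt k$, as a quadratic form, on a subspace of codimension at most $k$.

Intersect these subspaces with the kernel of $\bP\bA$ and with the kernels arising from the low rank corrections. We obtain a subspace $E\subset\R^J$ of codimension at most $Cn^{1/3}\log^{-9}n$. On $E$, by \eqref{dy},
\[
\bW_J-u-\bA^T(\bW'-u)^{-1}(\mathbf I-\bP)\bA\le Cb\log n-u<0.
\]
By the Schur complement formula for inertia, the form $\bW-u$ restricted to $\R^{J^c}\oplus E$ has exactly $N^{(J)}$ positive directions. This proves \eqref{del}.

Let $\mathbf E_s$ denote the average over a random set $J$ that contains each index independently with probability $s$. Put $s_0=n^{-2/3}$ and
\[
\tilde N=\frac1{s_0}\int_0^{s_0}\mathbf E_sN^{(J)}\,ds,\qquad D_j=\frac1{s_0}\int_0^{s_0}\mathbf E_s\big(N^{(J)}-N^{(J\cup\{j\})}\big)\,ds.
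\]
By interlacing, $|N-\tilde N|\le n^{1/3}$ and $0\le D_j\le1$. Moreover $\tilde N-D_j$ does not depend on row $j$. Since
\[
\sum_j\mathbf E_s\big(N^{(J)}-N^{(J\cup\{j\})}\big)=-(1-s)\frac d{ds}\mathbf E_sN^{(J)},
\]
we have $\sum_jD_j\le s_0^{-1}\mathbf E_{s_0}(N-N^{(J)})$. The set $J$ has more than $2n^{1/3}$ elements with probability at most $e^{-cn^{1/3}}$. So for $p=\lceil\log n\rceil$, \eqref{del} and Minkowski's inequality give $\|\sum_jD_j\|_{L^p}\le Cn\log^{-9}n$. By Lemma \ref{mart},
\[
\|H(u)\|_{L^{2p}}\le C\log^{-2}n.
\]
By Fatou's lemma the same bound holds for $H(u-)$ when $u\ge\log^An$. Choose at most $n+1$ points of $[\log^An,\infty)$, including the left end, so that $\E F_n$ increases by at most $1/n$ on each complementary open interval. By monotonicity, the supremum of $|H|$ on this half-line exceeds the largest of the values $|H(u)|$ and $|H(u-)|$ at these points by at most $n^{-1/2}$. Since $(2n+2)^{1/2p}\le C$, the lemma follows for positive $u$. For negative $u$ we replace $\bW$ by $-\bW$. \qed

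\section{Basic lemmas}
This section contains the auxiliary results used above.

\begin{lemma}\label{hankel}
For $f\in L^1(0,\infty)$ put
\[
\cH f(t)=\int_0^\infty\sqrt{t/s}\,J_1(2\sqrt{ts})f(s)\,ds.
\]
Then $\cH f(0)=0$ and $|(\cH f)'|\le\|f\|_{L^1}$, and $\cH$ preserves the norm of $L^2(dt/t)$. If $w\ne0$ is a random variable with $\re w\ge0$ and $f(s)=\E e^{-sw}$, then
\[
\E(1-e^{-t/w})=\lim_{\eta\downarrow0}\cH(e^{-\eta s}f)(t).
\]
The limit equals $\cH f(t)$ if $f\in L^1$.
\end{lemma}

\begin{proof}
The derivative of the kernel in $t$ is $J_0(2\sqrt{ts})$, and $|J_0|\le1$. The substitution $t=x^2/2$, $s=y^2/2$ turns the isometry into Plancherel's theorem for the Hankel transform of order one. The last claim follows from the classical identity $\cH(e^{-sw})(t)=1-e^{-t/w}$ for $\re w>0$, by Fubini's theorem and dominated convergence.
\end{proof}

\begin{lemma}\label{dens}
Let $z\in\cD$ and let $\nu$ be regular. Then the variables $\xi_j$ associated with the family $\frac12(\cT\nu+\cT^2\nu)$ have densities at least $K^{-1}(1+|x|)^{-d}$, where $d$ is an integer with $2\le d\le\log K$.
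\end{lemma}

\begin{proof}
Say that a family supported on the imaginary axis \emph{has sign} $\sigma\in\{+,-\}$ if the following holds. There are $g\in[K^{-1},K]$ and $\eta\in[K^{-1},1]$ such that, for at least $n/K$ indices $i$, the law of $G_i=\ii r$ under the $i$th measure has density at least $1/K$ on $\sigma[g,(1+\eta)g]$. The variables $\xi_j$ associated with $\nu$ have $K$-Lipschitz densities bounded by $K$, and $\P(|\xi_j|>K)\le1/16$. By the pigeonhole principle, $\cT\nu$ has some sign.

We claim that for a regular family of sign $\sigma$, each $\xi_j$ has density at least $K^{-1}|x|^{-d}$ for $\sigma x\ge K$, with $d\le\log K$. Take $\sigma=+$. The variable $\xi_j$ is the sum of a Cauchy variable and an independent compound Poisson variable, whose jump measure $\Pi$ is the sum of the laws of $w_{ij}^2G_i$, $i\ne j$. Let $h\ge1$ and apply \eqref{t3} with $x=4g/h$. By the pigeonhole principle there is $y\in[c_0h/4,h/4]$ such that the probabilities of $y\le gw_{ij}^2\le(1+\eta/3)y$, summed over the indices above, total at least $1/(Kh)$. So $\Pi$ has density at least $1/(Kh^2)$ on an interval $I(h)\subset[ch,h/2]$ of length $c\eta h$.

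Given $x\ge K$, put $h_0=x$, $I_0=I(x)$ and $h_{k+1}=h_k-m_k$, where $m_k$ is the midpoint of $I(h_k)$. Stop at the first $d$ with $h_d\le|I_0|/8$. Then $d\le C\log(2/\eta)$, and $h_k\ge1$ for $k<d$. For $1\le k<d$ let $I_k$ be the interval with center $m_k$ and length $|I(h_k)|/(8d)$. The measure $\Pi$ dominates the sum over $0\le k<d$ of the measures with constant density $1/(dKx^2)$ on $I_k$, and this sum has mass at most one.

Split off the corresponding $d$ independent compound Poisson variables from $\xi_j$, and call the remainder $\xi'$. Their sum vanishes with probability at least $1/e$, so $\P(|\xi'|\le K)\ge1/2$. With probability at least $(Kx)^{-d}$, we have $|\xi'|\le K$ and each of the $d$ variables makes exactly one jump. On this event, subtracting $\xi'$ and the jumps in $I_1,\dots,I_{d-1}$ from $x$ leaves an interior point of $I_0$. The jump in $I_0$ is uniform. So the density of $\xi_j$ at $x$ is at least $(Kx)^{-d}/x$. Since $K^{\log K}$ is again of the form $K$, the claim follows. The same proof applies to the variable with characteristic function $e^{-(\la t+\rho_j(t))/2}$.

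If $\cT\nu$ has sign $\sigma$, the claim shows that $\cT^2\nu$ has sign $-\sigma$, because its variables $G_j$ equal $-1/\xi_j$. So the average of the two families has both signs. For this family, write $\xi_j$ as a sum of two independent copies of the variable just mentioned. Use the claim on the positive half-line for one copy and on the negative half-line for the other. The convolution of the two bounds gives the lemma.
\end{proof}

\begin{lemma}\label{mart}
Let $N$ and $D_1,\dots,D_n\in[0,1]$ be bounded functions of $\bW$ such that $N-D_j$ does not depend on row $j$. Let $S$ be either $\sum_jD_j$ or $\sum_j\E_jD_j$. Then for all $p\ge2$, with an absolute constant $C$,
\[
\|N-\E N\|_{L^{2p}}\le Cp^2\left(1+\|S\|_{L^p}^{1/2}\right).
\]
\end{lemma}

\begin{proof}
Let $\mathcal F_j$ be generated by the leading $j\times j$ block. The martingale differences of $N$ are $d_j=\E(D_j\mid\mathcal F_j)-\E(D_j\mid\mathcal F_{j-1})$. So $|d_j|\le1$ and
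\[
\E(d_j^2\mid\mathcal F_{j-1})\le\E(D_j\mid\mathcal F_{j-1})=\E(\E_jD_j\mid\mathcal F_{j-1}).
\]
The Burkholder--Rosenthal inequality \cite{Bu,Hi} gives
\[
\|N-\E N\|_{L^{2p}}\le Cp\Big(1+\Big\|\sum_j\E(d_j^2\mid\mathcal F_{j-1})\Big\|_{L^p}^{1/2}\Big).
\]
Now apply the dual form of Doob's inequality: for $X_j\ge0$ we have $\|\sum_j\E(X_j\mid\mathcal F_{j-1})\|_{L^p}\le p\|\sum_jX_j\|_{L^p}$.
\end{proof}

\begin{lemma}\label{ball}
Let $\ba=(a_i)$ consist of off-diagonal entries from one column of $\bW$. Let $\bQ_0\ge0$ be a nonrandom real matrix, and let $k\ge1$ be an integer. If $\P(\ba^T\bQ_0\ba\le1)>2e^{-k/2}$, then $\bQ_0$ differs by a matrix of rank at most $Ck$ from some $\bQ\ge0$ that satisfies \eqref{tame}.
\end{lemma}

\begin{proof}
Let $\mathbf b_i$ be the columns of $\bQ_0^{1/2}$. Scan the indices in order. Let $d_i$ be the distance from $\mathbf b_i$ to the span of the columns selected earlier, and select $i$ if $|a_i|d_i>1$. This procedure depends only on the $|a_i|$.

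Suppose that at least $k$ indices are selected. Two different choices of their signs give values of $\sum_ia_i\mathbf b_i$ at distance more than $2$, as one sees from the last index at which they differ. So the conditional probability of $\ba^T\bQ_0\ba\le1$ is at most $2^{-k}$. By the hypothesis, fewer than $k$ indices are therefore selected with probability greater than $e^{-k}$.

Let $X$ be the number of selected indices, and let $\pi_i$ be the conditional probability of selecting $i$. By \eqref{t1}, $\pi_i\ge c\tau(d_i^2)/n$. We also have $\E\exp(-X+\frac12\sum_i\pi_i)\le1$, so $\P(X<k,\ \sum_i\pi_i\ge4k)\le e^{-k}$. Thus some outcome has $X<k$ and $\sum_i\pi_i<4k$. The span $E$ of its selected columns satisfies
\[
\frac1n\sum_i\tau\left(\operatorname{dist}(\mathbf b_i,E)^2\right)\le Ck.
\]
Since $\tau(x)=n$ for $x\ge a_n^2$, at most $Ck$ of these distances exceed $a_n$. Add the corresponding columns to $E$, let $\bP$ be the orthogonal projection on the enlarged space, and take $\bQ=\bQ_0^{1/2}(\mathbf I-\bP)\bQ_0^{1/2}$.
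\end{proof}

\begin{thebibliography}{99}
\bibitem{ALY} A. Aggarwal, P. Lopatto and H.-T. Yau, GOE statistics for L\'evy matrices, \emph{J. Eur. Math. Soc.} 23 (2021), 3707--3800.
\bibitem{Bai} Z. D. Bai, Convergence rate of expected spectral distributions of large random matrices. Part I. Wigner matrices, \emph{Ann. Probab.} 21 (1993), 625--648.
\bibitem{BHPZ} Z. D. Bai, J. Hu, G. Pan and W. Zhou, A note on rate of convergence in probability to semicircular law, \emph{Electron. J. Probab.} 16 (2011), 2439--2451.
\bibitem{BAG} G. Ben Arous and A. Guionnet, The spectrum of heavy tailed random matrices, \emph{Comm. Math. Phys.} 278 (2008), 715--751.
\bibitem{BGM} F. Benaych-Georges, A. Guionnet and C. Male, Central limit theorems for linear statistics of heavy tailed random matrices, \emph{Comm. Math. Phys.} 329 (2014), 641--686; arXiv:1301.0448.
\bibitem{BCC} C. Bordenave, P. Caputo and D. Chafa\"\i, Spectrum of non-Hermitian heavy tailed random matrices, \emph{Comm. Math. Phys.} 307 (2011), 513--560.
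\bibitem{BG} C. Bordenave and A. Guionnet, Localization and delocalization of eigenvectors for heavy-tailed random matrices, \emph{Probab. Theory Related Fields} 157 (2013), 885--953.
\bibitem{BLZ} P. Bourgade, P. Lopatto and O. Zeitouni, Optimal rigidity and maximum of the characteristic polynomial of Wigner matrices, arXiv:2312.13335.
\bibitem{Bu} D. L. Burkholder, Distribution function inequalities for martingales, \emph{Ann. Probab.} 1 (1973), 19--42.
\bibitem{Ch} S. Chatterjee, Stein's method for concentration inequalities, \emph{Probab. Theory Related Fields} 138 (2007), 305--321.
\bibitem{DKW} A. Dvoretzky, J. Kiefer and J. Wolfowitz, Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator, \emph{Ann. Math. Statist.} 27 (1956), 642--669.
\bibitem{EH} C. J. Earle and R. S. Hamilton, A fixed point theorem for holomorphic mappings, \emph{Proc. Sympos. Pure Math.} 16 (1970), 61--65.
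\bibitem{ESY} L. Erd\H os, B. Schlein and H.-T. Yau, Wegner estimate and level repulsion for Wigner random matrices, \emph{Int. Math. Res. Not.} (2010), 436--479.
\bibitem{GNT} F. G\"otze, A. Naumov and A. Tikhomirov, Local semicircle law under fourth moment condition, arXiv:1904.08723.
\bibitem{GT} F. G\"otze and A. Tikhomirov, Rate of convergence to the semi-circular law, \emph{Probab. Theory Related Fields} 127 (2003), 228--276.
\bibitem{GL} A. Guntuboyina and H. Leeb, Concentration of the spectral measure of large Wishart matrices with dependent entries, \emph{Electron. Commun. Probab.} 14 (2009), 334--342.
\bibitem{Hi} P. Hitczenko, Best constants in martingale version of Rosenthal's inequality, \emph{Ann. Probab.} 18 (1990), 1656--1668.
\bibitem{KSV} O. Khorunzhy, M. Shcherbina and V. Vengerovsky, Eigenvalue distribution of large weighted random graphs, \emph{J. Math. Phys.} 45 (2004), 1648--1672.
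\bibitem{Ma} P. Massart, The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality, \emph{Ann. Probab.} 18 (1990), 1269--1283.
\end{thebibliography}

\end{document}
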